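# How Often Can a Point Escape Its Nearest Neighbours? Sharp Bounds for Data of Codimension Less than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who wants to move an object away from all of its $K$ nearest neighbours at once needs an escape direction. Barbe asked how many neighbours can be escaped, and suggested that the intrinsic dimensionality does not decide this. We study independent samples from a distribution with bounded support and exact dimension $D$ in $\mathbb R^d$, $d\ge2$. If $D\le d-1$, escape can be possible at every database size. If $D>d-1$, we show that its probability, averaged logarithmically over database sizes, is asymptotically at most $c_d(d-D)/D+O_{d,D}(\ln\ln K/\ln K)$. Here $c_2=1/2$, and $c_d=(2d-3)/3$ for $d\ge3$. Explicit distributions attain the main term. Under the same assumptions, we determine the largest average proportion of scales at which a half-space through a point is nearly empty. It is $\frac23(d-D)$, whereas the sharp conical density theorem gives $d-D$.

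**Keywords:** Adversarial learning, K-nearest neighbours, Intrinsic dimensionality, Conical densities

## 1 Introduction

Many learning and indexing systems base their decisions on the nearest neighbours of an object. A small displacement of the object can change these neighbours. A series of works explains this weakness through the local intrinsic dimensionality (LID) of the data: the higher it is, the cheaper it is to change the rank of one neighbour [1,2,3].

Handling several neighbours at once raises a further difficulty. Before choosing how far to move, the adversary needs a direction that leads away from all of them. Barbe [1] showed that such a direction exists exactly when the neighbours do not positively span the space. How often this happens was left open. The experiments of [1] suggested that the answer depends on the representational dimension $d$ and not on the intrinsic one.

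We determine how often it can happen, for large $K$, when the data are sampled independently from a distribution of bounded support and exact dimension $D$. The worst case depends on the difference $d-D$, and it is discontinuous. For $D\le d-1$, every point may be able to escape. For $D>d-1$, the largest escape probability, averaged logarithmically over database sizes, tends as $K\to\infty$ to
$$c_d\,\frac{d-D}{D},\qquad c_d=\max\Big\{\frac{d-1}{2},\ \frac{2d-3}{3}\Big\}.$$
This is always less than $2/3$. Thus, however high the intrinsic dimensionality is, data with $D>d-1$ block the attack on sufficiently many neighbours at least a third of the time, in this average sense.

Section 2 fixes the model and reviews earlier work. Section 3 states the lemmas and the theorems. Section 4 builds the extremal distributions, and Section 5 discusses what remains open. The proofs of the upper bounds are in Appendix A.

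## 2 Background

### 2.1 Escaping multiple points

Let $\mu$ be a Borel probability measure on $\mathbb R^d$, $d\ge2$. Draw a reference point $x$ and a database of $n\ge K$ points independently from $\mu$. Let $z_1,\dots,z_K$ be the nearest neighbours of $x$. We say that $x$ *can escape* if some $u\ne0$ satisfies $\langle u,z_i-x\rangle\le0$ for all $i$. Equivalently, the vectors $z_i-x$ do not positively span $\mathbb R^d$ [1, Theorem 7]. We write $p_K(n)$ for the probability of this event.

We also need a version without sampling. A point $x$ is *$\varepsilon$-exposed in a set $Y$* if some closed half-space $H$ with $x$ on its boundary satisfies
$$\mu(H\cap Y)\le\varepsilon\,\mu(Y).$$
We write $q_\varepsilon(r)$ for the $\mu$-measure of the points $x$ that are $\varepsilon$-exposed in the closed ball $B(x,r)$.

### 2.2 Intrinsic dimensionality

Let $F_x(r)=\mu(B(x,r))$. The LID at distance $r$ is $\mathrm{ID}_{F_x}(r)=rF_x'(r)/F_x(r)$ [4]. The measure $\mu$ has *exact dimension* $D$ if
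$$\lim_{r\to0}\frac{\ln F_x(r)}{\ln r}=D\qquad\text{for $\mu$-almost every }x.$$
When $F_x$ is differentiable, this limit is the average of the LID over logarithmic scales. It equals $\mathrm{ID}_{F_x}(0)$ whenever the latter exists, but it also allows the LID to keep varying with the scale.

Such a measure vanishes on sets of Hausdorff dimension less than $D$. If $D>d-1$, hyperplanes and spheres are therefore null, and there are no ties.

### 2.3 Previous results

The results of [2,3] concern the size of a perturbation that changes one rank. They do not address the existence of a common direction.

When $\mu$ has a density, that question reduces to Wendel's formula [5]. At a Lebesgue point of positive density, the $K$ neighbours are asymptotically independent and uniform in a ball, given the distance to the next one. Hence
$$p_K(n)\longrightarrow 2^{1-K}\sum_{i=0}^{d-1}\binom{K-1}{i}.$$
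This identifies the limit of the histogram observed in [1, Section 4.2]. We do not regard it as new.

For general distributions, the closest results are the conical density theorems, developed among others in [6,7]. Their sharp form is due to Käenmäki, Sahlsten and Shmerkin. Since a half-space contains a one-sided cone, it has the following consequence.

**Theorem 1** ([8, Theorem 2.3], with $k=d-1$). *Let $d-1<D\le d$. There is $\varepsilon>0$ such that, for every $\mu$ of exact dimension $D$ and $\mu$-almost every $x$, the set of $t\ge0$ for which $x$ is $\varepsilon$-exposed in $B(x,e^{-t})$ has upper density at most $d-D$.*

The theorem of [8] treats cones, and needs only a lower bound on the dimension. For cones, the proportion $d-D$ is attained. We show that for half-spaces, after averaging over $x$, it can be lowered by exactly one third. The gain comes from curvature: a sheet of data can miss a cone while staying flat, but it has to bend for most of its points to be exposed.

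Three ingredients of our argument are borrowed. Averaging entropy over scales is used in [7], and alternating different constructions across scales is used in [8]. Covering convex surfaces by thin plates goes back at least to Dudley [9].

## 3 Theoretical results

Throughout, $m$ is an integer, large enough in terms of $d$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $d$ in Lemmas 1 and 2, and on $d$ and $D$ afterwards.

### 3.1 Preliminary lemmas

A set has *width at most $h$* if $|\varphi|\le h$ on it, for some affine function $\varphi$ with $\|\nabla\varphi\|_\infty=1$. We write $z_{-k}$ for the vector $z$ without its $k$-th coordinate.

The first lemma says that a set in nearly convex position consists mostly of very thin parts.

**Lemma 1.** *Let $1\le L\le m$, and let $Z$ be a Borel subset of $\Omega=[0,m]^{d-1}\times[-L,L]$. Suppose that each $x\in Z$ admits a vector $u$ with*
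$$\|u\|_\infty=1,\qquad \langle z-x,u\rangle\le m^{-2}\ \text{ for all }z\in Z.\tag{1}$$
*Then $Z$ can be partitioned into Borel parts of diameter at most $C$, each labelled by an axis $k$ and a number $t\ge m^{-2}$, such that:*

1. *On each part, $|z_k-\ell(z_{-k})|\le t$ for some affine function $\ell$.*
2. *There are at most $Cm^{d-1}$ parts, and at most $Cm^{d-2}L$ of them have $k\ne d$. A set of diameter $\rho\ge1$ meets at most $C\rho^{d-1}$ parts.*
3. *The sum of $\sqrt t$ over the parts is at most $Cm^{d-2}\sqrt{L\ln m}$.*

The second lemma says that exposure makes thin pieces thinner still. It holds for any number of pieces, however small their masses and widths.

**Lemma 2.** *There is an integer $b=b(d)\ge1$ with the following property. Let $\nu$ be a probability measure on $Q=[0,m)^d$ that vanishes on hyperplanes. Partition $Q$, up to a null set, into finitely many Borel pieces $A$ of positive mass and of width at most $M_A\in(0,m]$. Let $E$ be the set of points that are $m^{-b}$-exposed in $Q$ with respect to $\nu$.*

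*Then there are Borel sets $S_A\subset A\cap E$ with $\nu(E\setminus\bigcup_AS_A)\le2/m$, each of which splits into at most $Cm^{d-1}$ Borel parts $P$ such that:*

1. *Each part lies in a unit cube of the integer grid, and each unit cube contains at most $C$ parts of $S_A$.*
2. *Each part has width at most $h_P$, where $m^{-2}\min(M_A,1)\le h_P\le1$ and*
$$\sum_{P\subset S_A}\sqrt{h_P}\le Cm^{d-2}\sqrt{M_A\ln m}.\tag{2}$$

For the third lemma, let $\mu$ be carried by $[0,1)^d$, with exact dimension $D=d-s$, where $0\le s<1$. Expectations are over $x\sim\mu$. We define:

- $Q_j(x)$, the $m$-adic cube of side $m^{-j}$ that contains $x$;
- $G_j(x)=-\log_m\mu(Q_j(x))$ and $\iota_j=G_{j+1}-G_j$;
- $E_j$, the set of points $x$ that are $m^{-b}$-exposed in $Q_j(x)$;
- $\tau=\ln\ln m/\ln m$.

**Lemma 3.** *We have*
$$\limsup_{J\to\infty}\frac1J\sum_{j<J}\mu(E_j)\le\frac{2s}3+C\tau,\qquad \limsup_{J\to\infty}\frac1J\sum_{j<J}\mathbb E[\iota_j1_{E_j}]\le c_ds+C\tau.$$

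*Remark 1.* The first sum counts scales. The second weights each scale by the logarithm of the range of database sizes at which it is seen.

### 3.2 Main theorems

**Theorem 2.** *Let $d\ge2$ and $d-1<D\le d$. For every $\mu$ with bounded support and exact dimension $D$, and every $K\ge3$,*
$$\limsup_{N\to\infty}\frac1{\ln N}\sum_{n=K}^N\frac{p_K(n)}n\ \le\ c_d\,\frac{d-D}D+C\,\frac{\ln\ln K}{\ln K}.$$

**Theorem 3.** *Under the same assumptions on $\mu$, for every $0<\varepsilon\le1/3$,*
$$\limsup_{\rho\to0}\frac1{\ln(1/\rho)}\int_\rho^1q_\varepsilon(r)\,\frac{dr}r\ \le\ \frac23(d-D)+C\,\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}.$$

Neither main term can be improved, and the condition $D>d-1$ cannot be relaxed.

**Theorem 4.** *Let $d\ge2$. For each of the following statements, there is a distribution with bounded support and exact dimension $D$ that satisfies it.*

1. *For $d-1<D<d$: for every $K$, the lower limit of the average in Theorem 2 is at least $c_d(d-D)/D$.*
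2. *For $d-1<D<d$: for every $\varepsilon>0$, the lower limit of the average in Theorem 3 is at least $\frac23(d-D)$.*
3. *For $0<D\le d-1$: $p_K(n)=1$ for all $n\ge K$.*

*Remark 2.* Averaging over $n$ is unavoidable. In the examples for statement 1, $p_K(n)\to1$ along a sequence of sizes, even when $D$ is arbitrarily close to $d$.

*Remark 3.* The constants have a simple interpretation. Staying on a convex sheet for one scale loses one dimension, and forces the sheet to become relatively thinner by one scale. When $D>d-1$, the distribution must eventually work off this thinness. It can do so as a flat sheet, losing one dimension with no escape. It can also do so as a thin convex tube, losing two dimensions while escape remains possible. The two options give $(d-1)/2$ and $((d-1)+(d-2))/3$. Lemma 3 shows that nothing does better.

## 4 Extremal distributions

This section proves Theorem 4. For statement 3, take any measure of exact dimension $D$ on a sphere, such as a smooth image of a self-similar measure. The outward normal is always an escape direction. From now on, let $s=d-D\in(0,1)$.

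### 4.1 The construction

We build a planar measure $\nu$, starting from the unit square with mass $1$. Each operation replaces every current square by smaller ones, which share its mass equally. For a square rescaled to $[0,1]^2$, the operations are:

- $\mathrm{Grid}(g)$ cuts it into $g^2$ squares of side $1/g$.
- $\mathrm{Arc}(a,v)$, for integers $2\le a\le v\le a^2$, keeps the $v$ squares of side $1/(8a^2)$ centred at $\big(t_l,\frac13+(t_l-\frac12)^2\big)$, where $t_l=\frac13+\frac l{3v}$ and $0\le l<v$.

The squares kept by $\mathrm{Arc}(a,v)$ lie in $[\frac14,\frac34]^2$, at mutual distance at least $1/(6v)$. They have the following property:

(∗) *Each point $x$ of a kept square is on the boundary of a closed half-plane that meets at most a fraction $7/a$ of the kept squares.*

Indeed, let $x$ lie in square $l$, and put $\psi(y)=y_2-2(t_l-\frac12)y_1$. The value of $\psi$ at centre $l'$ exceeds its value at centre $l$ by $(t_{l'}-t_l)^2$. On each square, $\psi$ varies by at most $1/(4a^2)$. So $\{\psi\le\psi(x)\}$ meets square $l'$ only if $|t_{l'}-t_l|\le1/a$. This leaves at most $6v/a+1\le7v/a$ squares.

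At stage $i=1,2,\dots$, put $a=2^i$. We use one of two schemes, the same at all stages.

- **Scheme I** ($\gamma=3$): apply $\mathrm{Arc}(a,a)$, then $\mathrm{Arc}(i+1,i+1)$, then $\mathrm{Grid}(2^{\lceil(3/s-2)i\rceil})$.
- **Scheme II** ($\gamma=2$): apply $\mathrm{Arc}(a,a^2)$, then $\mathrm{Grid}(2^{\lceil(2/s-2)i\rceil})$.

Let $\nu$ be the limit measure, and let $\mu$ be its product with Lebesgue measure on $[0,1]^{d-2}$.

Write $r_i$ and $w_i$ for the side and the mass of a square at the start of stage $i$. In both schemes,
$$\log_2\frac1{r_i}\sim\frac\gamma s\cdot\frac{i^2}2,\qquad \log_2\frac1{w_i}\sim(2-s)\,\frac\gamma s\cdot\frac{i^2}2.\tag{3}$$
A disc centred on the support, with radius between $2r_{i+1}$ and $2r_i$, contains a square of stage $i+1$ and meets at most $C$ squares of stage $i$. Hence $\nu$ has exact dimension $2-s$, and $\mu$ has exact dimension $D$.

### 4.2 The feasibility of escape

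For large $i$, consider two ranges of radii, each with a function $V$:

- **(a)** In both schemes, $ir_i/a\le r\le r_i/5$, with $V(r)=w_ir^{d-1}/r_i$.
- **(b)** In Scheme I, $r_i/(2a^2)\le r\le r_i/(7a)$, with $V(r)=w_ir^{d-2}/a$.

For every $x$ in the support and every such $r$, some closed half-space $H$ with $x$ on its boundary satisfies
$$cV(r)\le\mu(B(x,r))\le CV(r),\qquad \mu(H\cap B(x,r))\le CV(r)/i.\tag{4}$$

To see this, note that $B(x,r)$ lies between the products of a disc and a $(d-2)$-ball of radii $r/2$ and $r$. We take for $H$ a half-plane times $\mathbb R^{d-2}$.

In range (a), both discs lie in one square of stage $i$, and carry mass comparable to $w_ir/r_i$. Property (∗) for the first arc gives a half-plane that carries at most $7w_i/a\le7w_ir/(ir_i)$ of the mass of that square.

In range (b), both discs contain one square kept by the first arc, of mass $w_i/a$, and meet no other. We then apply (∗) to the second arc. This proves (4).

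*Statement 2.* Use Scheme I. By (4), $q_\varepsilon(r)=1$ on both ranges once $i$ is large. Each range has binary logarithmic length $i-O(\ln i)$. By (3), their logarithmic density is $2s/3$.

*Statement 1.* Suppose that $n=\sqrt i/V(r)$ for a radius $r$ in one of the ranges. By (4), the expected number of database points in $B(x,r)$ is at least $c\sqrt i$. The expected number in $H\cap B(x,r)$ is at most $C/\sqrt i$. With probability tending to $1$, uniformly in $x$ and $r$, the $K$ nearest neighbours therefore lie outside $H$, and $x$ can escape.

These sizes $n$ fill intervals of binary logarithmic length $(d-1)i-O(\ln i)$ for range (a), and $(d-2)i-O(\ln i)$ for range (b). Since ball masses increase with the radius, the intervals become disjoint after trimming a constant factor from each end. By (3), the intervals of stage $i$ lie at $\log_2n\sim D\gamma i^2/(2s)$.

Their logarithmic density is thus $(2d-3)s/(3D)$ in Scheme I, and $(d-1)s/(2D)$ in Scheme II. We use Scheme I for $d\ge3$ and Scheme II for $d=2$. ∎

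## 5 Conclusion

For independent samples of bounded support and exact dimension $D$, we found the largest frequency with which a point can escape a large number of its neighbours. It equals $1$ for $D\le d-1$. It drops below $2/3$ as soon as $D>d-1$, and decreases to $0$ at $D=d$.

The bounds are sharp as $K\to\infty$ with $d$ and $D$ fixed. They say nothing useful for $K$ of order $d$, the range in which Wendel's probability falls from $1$ to $0$. The extremal distributions also have a growth exponent that keeps changing with the scale, so $\mathrm{ID}_{F_x}(0)$ does not exist for them. Finding the worst case for $K$ proportional to $d$, and the correct order of the error terms, remains open.

## A Remaining proofs

### Lemma 1

*Proof.* Write $L_1=\dots=L_{d-1}=m$ and $L_d=2L$ for the sides of $\Omega$. For each axis $k$ and each sign, the points that satisfy (1) with some $u$ having $u_k=\pm1$ form a relatively closed subset of $Z$. We may thus split $Z$ into $2d$ Borel groups and treat them separately. By reflection, consider a nonempty group with $u_k=1$.

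**The parts.** For $x$ in the group, let $\ell_x$ be the affine function of $z_{-k}$ whose graph is $\{\langle z-x,u\rangle=0\}$. Let $T$ be the largest $k$-th coordinate in $\Omega$, and put
$$f=\min\big(T,\ \inf_x\ell_x\big).$$
The function $f$ is concave on $\mathbb R^{d-1}$ and $1$-Lipschitz in each coordinate. By (1), every $x$ in the group satisfies
$$f(x_{-k})\le x_k\le f(x_{-k})+m^{-2}.\tag{5}$$

Partition the group according to the cell $g+[0,1)^{d-1}$, $g\in\mathbb Z^{d-1}$, that contains $x_{-k}$. Call $g$ *occupied* if its part is nonempty. The diameter bound and statement 2 follow from (5) and the Lipschitz property.

For each axis $i\ne k$, with unit vector $e_i$, put
$$\delta_i(g)=2f(g)-f(g+de_i)-f(g-de_i)\in[0,2d].$$
Let $\ell\ge f$ be an affine function with $\ell(g)=f(g)$. The function $\ell-f$ is convex and nonnegative, and its values at $g+de_i$ and $g-de_i$ add up to $\delta_i(g)$. The cell lies in the convex hull of these $2(d-1)$ points. Hence $0\le\ell-f\le\max_i\delta_i(g)$ on the cell. Statement 1 follows with
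$$t=m^{-2}+\max_i\delta_i(g).$$

**The sum along a line.** Fix $i\ne k$. Consider a progression of step $de_i$ whose first and last occupied nodes have indices $0$ and $n$. Let $a_l$ be the value of $f$ at node $l$, and let $\delta_l=2a_l-a_{l-1}-a_{l+1}$. We have $n\le CL_i$.

By telescoping, $\sum_{l=0}^n\delta_l\le2d$. The Cauchy–Schwarz inequality gives
$$\sum_{l=0}^n\sqrt{\delta_l}\le C\sqrt{L_i}.\tag{6}$$

By (5), both $a_0$ and $a_n$ are at least $T-L_k-d$. By concavity, $a_0,\dots,a_n$ all lie in $[T-L_k-d,\,T]$. Summation by parts yields
$$\sum_{0<l<n}\min(l,n-l)\,\delta_l=a_{\lfloor n/2\rfloor}+a_{\lceil n/2\rceil}-a_0-a_n\le CL_k.$$
Since $\sum_{0<l<n}1/\min(l,n-l)\le C\ln m$, the Cauchy–Schwarz inequality also gives
$$\sum_{l=0}^n\sqrt{\delta_l}\le C\sqrt{L_k\ln m}.\tag{7}$$

**The total.** If $d\in\{i,k\}$, there are at most $Cm^{d-2}$ such progressions. By (6) or (7), each contributes at most $C\sqrt{L\ln m}$.

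Otherwise there are at most $Cm^{d-3}L$ progressions, and each contributes at most $C\sqrt m$ by (6). As $L\le m$, their total is at most $Cm^{d-2}\sqrt L$.

Finally, the term $m^{-2}$ in $t$ contributes at most $Cm^{d-1}\cdot m^{-1}$. This proves statement 3. ∎

### Lemma 2

*Proof.* The mass of a half-space depends continuously on the half-space, so $E$ is relatively closed in $Q$. Write $\nu_A$ for $\nu$ conditioned on $A$.

**Step 1: normalization.** Fix a piece $A$, and write $M=M_A$ and $L=\max(M,1)$. After renumbering the axes, $|\varphi|\le M$ on $A$, where $\varphi$ has coefficient $1$ on $y_d$ and coefficients of modulus at most $1$ elsewhere. Define
$$\Phi(y)=\Big(y_1,\dots,y_{d-1},\ \frac{\varphi(y)}{\min(M,1)}\Big).$$
This affine map sends $A$ into $\Omega=[0,m]^{d-1}\times[-L,L]$, and its inverse is $C$-Lipschitz. The image of the intersection of $A$ with a unit cube has diameter at most $C$.

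**Step 2: cores.** Cut $\Omega$ into at most $m^{4d+1}$ boxes of side at most $m^{-3}$. Call a box *heavy* if its preimage has $\nu_A$-mass at least $m^{-4d-2}$. Call a point of $A$ heavy if it is mapped into a heavy box. The other points have total $\nu_A$-mass at most $1/m$.

We use the centerpoint theorem [10]. It states that a nonzero finite measure with bounded support in $\mathbb R^d$ has a point such that every closed half-space containing it carries at least $1/(d+1)$ of the mass. This point lies in the convex hull of the support.

Choose such a point for the restriction of $\nu_A$ to the preimage of each heavy box. Let the *core* $\Gamma_A$ be the convex hull of these points. Then $\Gamma_A\subset[0,m]^d$ and $\Phi(\Gamma_A)\subset\Omega$. Moreover:

- every closed half-space that meets $\Gamma_A$ has $\nu_A$-mass at least $\beta=m^{-4d-2}/(d+1)$;
- for every heavy $y$, the point $\Phi(y)$ is within $Cm^{-3}$ of $\Phi(\Gamma_A)$.

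**Step 3: discarding the outermost pieces.** Let $\Lambda$ be the family of axis-parallel lines through the points of $m^{-d-3}\mathbb Z^d\cap[0,m]^d$. It is the same for all pieces. Put $\zeta=1/(2m|\Lambda|)$, and choose $b=b(d)$ such that $m^{-b}<\zeta\beta$.

Fix a line of $\Lambda$ and an orientation. For each piece whose core meets the line, let $v_A$ be the last point of the core on it. Call $A$ *outermost* if the pieces $A'$ with $v_{A'}\ge v_A$ have total mass less than $\zeta$.

The outermost pieces for this oriented line have total mass less than $\zeta$, as one sees by considering the one with the smallest $v_A$. Over all oriented lines, their mass is at most $1/m$.

Set $S_A=\emptyset$ if $A$ is outermost for some oriented line. Otherwise let $S_A$ be the set of heavy points of $A\cap E$. Then $\nu(E\setminus\bigcup S_A)\le2/m$.

Now let $A$ be a remaining piece, and let $H$ be a closed half-space containing a point of $\Gamma_A$ that lies on a line of $\Lambda$. Then $H$ contains a ray of that line starting at that point. It therefore meets the cores of pieces of total mass at least $\zeta$, and $\nu(H)\ge\zeta\beta>m^{-b}$. We conclude:

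(†) *A half-space witnessing that $x\in S_A$ is exposed contains no point of $\Gamma_A$ on a line of $\Lambda$.*

**Step 4: narrow cores.** Suppose that $\Gamma_A$ lies within distance $1$ of a $(d-2)$-dimensional affine subspace. Then $S_A$ lies within distance $C$ of it, and meets at most $Cm^{d-2}$ unit cubes. We cut $S_A$ along these cubes and take $h_P=\min(M,1)$. All the requirements hold.

**Step 5: other cores.** Otherwise, we can choose $d$ points of $\Gamma_A$ successively, each at distance more than $1$ from the affine hull of the previous ones. Their simplex has $(d-1)$-volume at least $c$, and so does its projection on some coordinate hyperplane.

The inradius of a convex body is at least its volume divided by its surface area. This projection lies in $[0,m]^{d-1}$, so it contains a ball of radius $cm^{-(d-2)}$.

For $v\in\Gamma_A$, consider the subset $v+m^{-4}(\Gamma_A-v)$ of $\Gamma_A$. Its projection contains a ball of radius $cm^{-d-2}$, so it meets a line of $\Lambda$. Its image under $\Phi$ has diameter at most $Cm^{-3}$. Hence, for every heavy $y$, some point $v'\in\Gamma_A$ on a line of $\Lambda$ satisfies
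$$\|\Phi(y)-\Phi(v')\|_1\le Cm^{-3}\le m^{-2}.$$

For $x\in S_A$, write the image of its witnessing half-space as $\{z:\langle z-\Phi(x),u\rangle\ge0\}$, with $\|u\|_\infty=1$. By (†), we have $\langle\Phi(v')-\Phi(x),u\rangle<0$. Thus $Z=\Phi(S_A)$ satisfies (1).

Apply Lemma 1 to $Z$, pull the parts back by $\Phi$, and cut them along unit cubes. By Step 1, each part yields at most $C$ new parts, and each unit cube contains at most $C$ of them.

It remains to bound the widths. Consider a part with labels $k$ and $t$, and let $\chi(z)=z_k-\ell(z_{-k})$.

- If $M\ge1$, the gradient of $\chi\circ\Phi$ has norm at least $c$, because $\Phi^{-1}$ is $C$-Lipschitz. We take $h_P=\min(1,Ct)$, with $C\ge1$.
- If $M<1$ and $k=d$, the function $\chi\circ\Phi$ has coefficient $1/M$ on $y_d$. We take $h_P=M\min(t,1)$.
- If $M<1$ and $k\ne d$, we keep $h_P=M$. There are at most $Cm^{d-2}$ such parts, since $L=1$.

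In all cases $h_P\ge m^{-2}\min(M,1)$, and (2) follows from statement 3 of Lemma 1. ∎

### Lemma 3

*Proof.* **Step 1: standard estimates.** For $\rho\ge m^{-j}$ and $\theta>0$,
$$\mu\{x:\ \mu(Q_j(x))<\theta\,\mu(B(x,\rho))\}\le C\theta(\rho m^j)^d.\tag{8}$$
Indeed, the $\rho$-neighbourhoods of the cubes of level $j$ overlap at most $C(\rho m^j)^d$ times.

Take $\rho=m^{-j}$ and $\theta=j^{-2}$. The Borel–Cantelli lemma and the inclusion $Q_j(x)\subset B(x,\sqrt d\,m^{-j})$ give $G_j/j\to D$ almost everywhere. Counting cubes gives $\mu\{G_j>dj+t\}\le m^{-t}$ and $\mu\{\iota_j>d+t\}\le m^{-t}$ for $t\ge0$. Hence
$$\mathbb EG_j/j\to D,\qquad \mathbb E\iota_j^2\le C.\tag{9}$$

**Step 2: nested partitions.** We construct finite nested partitions, discarding null pieces as we go. Each piece $A$ of level $j$ lies in a cube of level $j$. It carries a number $h(A)\in(0,1]$ such that its width is at most $h(A)m^{-j}$. At level $0$ there is one piece, with $h=1$.

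Rescale each cube of level $j$ to $[0,m)^d$, and apply Lemma 2 to its pieces, with $M_A=mh(A)$. The children of $A$ are of two kinds:

- the parts $P$ of $S_A$, with $h(P)=h_P$;
- the intersections of $A\setminus S_A$ with the cubes of level $j+1$, with $h=\min(1,mh(A))$.

A piece has at most $C$ children in each cube of level $j+1$. Let $S_j$ be the union of the sets $S_A$ of level $j$. Then $S_j\subset E_j$ and $\mu(E_j\setminus S_j)\le2/m$.

Write $A_j(x)$ for the piece of level $j$ that contains $x$, and define
$$I_j=\log_m\frac{\mu(A_j)}{\mu(A_{j+1})},\qquad \sigma_j=d-I_j,\qquad \kappa_j=-\log_mh(A_j),\qquad \Delta_j=\kappa_{j+1}-\kappa_j.$$
Here $\sigma_j$ is the dimension lost at step $j$, and $\kappa_j$ is the accumulated thinness. We have $\Delta_j\le2$, so $0\le\kappa_j\le2j$. Outside $S_j$, we have $\Delta_j=-\min(\kappa_j,1)\le0$.

**Step 3: pieces and cubes have nearly the same entropy.** Summing over the children $P$ of each piece $A$, and writing $Q(\cdot)$ for the cube of a piece, we get
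$$\mathbb E\,m^{I_j-\iota_j}=\sum_A\mu(A)\sum_{P\subset A}\frac{\mu(Q(P))}{\mu(Q(A))}\le C.$$
By Jensen's inequality, $\mathbb E(I_j-\iota_j)^+\le\log_m(1+C)\le C\tau$. On the other hand,
$$\lambda_J:=\sum_{j<J}(I_j-\iota_j)=\log_m\frac{\mu(Q_J)}{\mu(A_J)}\ge0.$$
Consequently,
$$\mathbb E\lambda_J\le CJ\tau,\qquad \sum_{j<J}\mathbb E(\iota_j-I_j)^+\le CJ\tau.\tag{10}$$

**Step 4: thinness cannot accumulate.** This is where $s<1$ is essential. Let $k=\lfloor\kappa_J\rfloor\le2J$, which is constant on each piece of level $J$. Such a piece has width at most $m^{-J-k}$, so it meets at most $Cm^{(d-1)k}$ cubes of level $J+k$. The entropy of a partition is at most the logarithm of its size. Therefore
$$\mathbb EG_{J+k}\le\mathbb E\big[-\log_m\mu(A_J\cap Q_{J+k})\big]\le\mathbb EG_J+\mathbb E\lambda_J+(d-1)\mathbb Ek+C.$$

Put $\omega_J=\sup_{i\ge J}(D-G_i/i)^+$. It is bounded by $D$ and tends to $0$ almost everywhere, so $\mathbb E\omega_J\to0$. Pointwise,
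$$G_{J+k}\ge D(J+k)-3J\omega_J.$$
With (9) and (10), these inequalities give $(1-s)\mathbb Ek\le CJ\tau+o(J)$. Hence
$$\mathbb E\kappa_J\le CJ\tau+o(J).\tag{11}$$

**Step 5: three entropy inequalities.** Let $F$ be a union of pieces of level $j+1$. Give these pieces positive weights $w$ whose sum inside each piece of level $j$ is at most $W$. Then $\mathbb E\,m^{1_F(I_j+\log_mw)}\le1+W$. By Jensen's inequality,
$$\mathbb E[1_F(I_j+\log_mw)]\le\log_m(1+W).$$
We apply this three times.

First, a piece $A$ meets at most $Cm^{d-1}\max(mh(A),1)$ cubes of level $j+1$. For its children outside $S_j$, this bound equals $Cm^{d+\Delta_j}$. The weights $m^{-d-\Delta_j}$ give
$$\mathbb E[1_{S_j^c}(\sigma_j+\Delta_j)]\ge-C\tau.\tag{12}$$

Second, $A$ has at most $Cm^{d-1}$ children in $S_j$. The weights $m^{1-d}$ give
$$\mathbb E[1_{S_j}(\sigma_j-1)]\ge-C\tau.\tag{13}$$

Third, give these children the weights $m^{3/2-d}\sqrt{h(P)/h(A)}=m^{3/2-d-\Delta_j/2}$. By (2), they add up to at most $C\sqrt{\ln m}$. Thus
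$$\mathbb E[1_{S_j}(2\sigma_j+\Delta_j-3)]\ge-C\tau.\tag{14}$$

**Step 6: conclusion.** Let $e$, $X$ and $Y$ be the averages over $j<J$ of $\mu(S_j)$, $\mathbb E[1_{S_j}\sigma_j]$ and $\mathbb E[1_{S_j^c}\sigma_j]$. We write $\lesssim$ for an inequality that holds up to an additive term $C\tau+o(1)$, as $J\to\infty$.

By (9) and $\lambda_J\ge0$, we have $X+Y\lesssim s$. By (12) and the sign of $\Delta_j$ outside $S_j$, we have $0\lesssim Y$. Add (12) and (14), and average over $j$. The terms $\Delta_j$ telescope to $\kappa_J$, so (11) gives $3e\lesssim2X+Y$. Together with (13), this yields
$$X\lesssim s,\qquad 3e-X\lesssim s,\qquad e-X\lesssim0.$$

The first two inequalities give $e\lesssim2s/3$. Since $\mu(E_j\setminus S_j)\le2/m$, the first claim follows.

The average of $\mathbb E[1_{S_j}I_j]$ is $de-X$. For $d\ge3$,
$$de-X=\frac d3(3e-X)+\Big(\frac d3-1\Big)X\lesssim\frac{2d-3}3\,s.$$
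For $d=2$,
$$2e-X=\frac12(3e-X)+\frac12(e-X)\lesssim\frac s2.$$
Finally,
$$\iota_j1_{E_j}\le I_j1_{S_j}+(\iota_j-I_j)^++\iota_j1_{E_j\setminus S_j}.$$
The second term is controlled by (10). The third has expectation at most $Cm^{-1/2}$, by (9) and the Cauchy–Schwarz inequality. This proves the second claim. ∎

### Theorem 2

*Proof.* After a similarity, $\mu$ is carried by $[0,1)^d$. Let $m$ be the largest integer with $2m^{2b+d+3}\le K$. Enlarging $C$ if necessary, we may assume that $K$, and hence $m$, is large. Put $t=m^{2b}$, and define
$$U_j=\{x:\ \mu(B(x,\sqrt d\,m^{-j}))>m^{d+2}\mu(Q_{j+1}(x))\}.$$
By (8), $\mu(U_j)\le Cm^{-2}$.

For almost every $x$ and each $n\ge K$, there is a unique $j=j(x,n)$ with
$$\mu(Q_{j+1}(x))<2t/n\le\mu(Q_j(x)).$$
We claim that if $x\notin E_j\cup U_j$, then $x$ can escape with conditional probability at most $C/m$.

The ball $B(x,\sqrt d\,m^{-j})$ contains at most $2tm^{d+2}$ database points on average. By Markov's inequality, it contains at most $K$ of them, except with probability $1/m$. In that case all database points in $Q_j(x)$ are among the $K$ nearest neighbours. By Chebyshev's inequality, $Q_j(x)$ contains at least $t$ database points, except with probability $2/t$.

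The first $t$ of these, $y_1,\dots,y_t$, are independent samples of $\mu$ conditioned on $Q_j(x)$. Almost surely, any $d$ of the vectors $y_i-x$ are linearly independent. If they do not positively span $\mathbb R^d$, the cone $\{u:\langle u,y_i-x\rangle\le0\text{ for all }i\}$ is pointed and nontrivial. It then has an extreme ray, orthogonal to $d-1$ of the vectors. So all the other points lie on one side of the hyperplane through $x$ and $d-1$ of the $y_i$. Since $x\notin E_j$, this has probability at most
$$2\binom t{d-1}(1-m^{-b})^{t-d+1}\le\frac1m.$$
The claim follows.

For fixed $x$ and $j$, the sum of $1/n$ over the sizes with $j(x,n)=j$ is at most $\iota_j(x)\ln m+1/(2t)$.

Fix $0<D'<D$, and let $J=\lceil(\log_mN)/D'\rceil$. Outside a set of points $x$ whose measure tends to $0$, we have $G_J(x)\ge\log_mN$. Then $j(x,n)<J$ for all $K\le n\le N$. Therefore
$$\limsup_{N\to\infty}\frac1{\ln N}\sum_{n=K}^N\frac{p_K(n)}n\le\frac1{D'}\limsup_{J\to\infty}\frac1J\sum_{j<J}\mathbb E[\iota_j1_{E_j\cup U_j}]+\frac Cm+\frac1{D't}.$$
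By (9), $\mathbb E[\iota_j1_{U_j}]\le C/m$. We apply Lemma 3 and let $D'\to D$. Since $\tau\le C\ln\ln K/\ln K$, the theorem follows. ∎

### Theorem 3

*Proof.* Normalize $\mu$ as above. Let $m$ be the largest integer with $\varepsilon\le m^{-b-d-2}$, which we may again assume to be large.

Suppose that $\sqrt d\,m^{-j-1}\le r<\sqrt d\,m^{-j}$, and that $x\notin U_j$ is $\varepsilon$-exposed in $B(x,r)$, with half-space $H$. Since $Q_{j+1}(x)\subset B(x,r)$,
$$\mu(H\cap Q_{j+1}(x))\le\varepsilon\,\mu(B(x,r))\le m^{-b}\mu(Q_{j+1}(x)).$$
Thus $x\in E_{j+1}$, and $q_\varepsilon(r)\le\mu(E_{j+1})+Cm^{-2}$ throughout this range of radii. All these ranges have the same logarithmic length, so the first inequality of Lemma 3 gives the result. ∎
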